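\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title[Decomposition-Closed Sets and Supermodular Functions]
{Decomposition-Closed Sets as Minimizer Sets of Supermodular Functions over Powers of Distributive Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study which sets can be the minimizer set of a supermodular function, or equivalently the maximizer set of a submodular function. Such a set must be decomposition closed. We prove the converse for nonempty subsets of a finite product of finite chains, and we determine all finite distributive lattices $L$ for which the converse holds in every power $L^n$. They are the lattices whose poset of join-irreducibles is built by disjoint unions and ordinal sums from fences with at most five elements. Equivalently, the poset avoids twelve subposets. For every other finite distributive $L$, no closure conditions with a bounded number of premises characterize the minimizer sets in all powers. We also show that, in a product of explicitly given finite lattices, one can decide in polynomial time whether a listed set is a minimizer set.
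\end{abstract}

\maketitle

\section{Introduction}

Alkan and Yildiz \cite{AY} proved that the minimizer sets of modular functions on a finite distributive lattice are its decomposition-closed sublattices. They asked what role decomposition-closedness plays elsewhere, and whether other classes of functions admit similar characterizations.

Their two conditions come from the two halves of the modular identity. Submodularity makes the minimizers a sublattice, and supermodularity makes them decomposition closed. The converse of the first statement is classical. This paper is about the converse of the second: is every decomposition-closed \emph{set} the minimizer set of a supermodular function? Up to sign, this asks for the shape of the solution sets of submodular maximization.

On products of chains, the usual domain of supermodular functions, the answer is yes. Our main theorem settles the question for functions of arbitrarily many variables that range over a fixed finite distributive lattice $L$. Either decomposition-closedness, a condition on pairs, is a complete characterization, or no closure condition on $k$-tuples is, for any $k$. We identify the lattices on each side. The good ones are those with a series-parallel poset of join-irreducibles, together with those obtained by allowing three exceptional building blocks, the fences with four and five elements. The theorem concerns all powers of $L$ at once. We do not classify the lattices that have the property for $n=1$ alone.

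\section{Setup}

Let $S$ be a lattice, finite unless stated otherwise. A function $F:S\to\mathbb R$ is \emph{supermodular} if
\[
F(s)+F(t)\le F(s\wedge t)+F(s\vee t)\qquad\text{for all } s,t\in S.
\]
We say that $F$ \emph{realizes} a nonempty set $Q\subseteq S$ if $F$ is supermodular, $F\ge0$ and $F^{-1}(0)=Q$. Thus the \emph{realizable} sets are the minimizer sets of supermodular functions. The next definition is that of \cite{AY}, without the requirement that $Q$ be a sublattice.

\begin{definition}
Elements $s,t$ \emph{decompose} the interval $[s\wedge t,\,s\vee t]$. A set $Q\subseteq S$ is \emph{decomposition closed} if $s\wedge t\in Q$ and $s\vee t\in Q$ together imply $s,t\in Q$.
\end{definition}

\begin{proposition}\label{prop:nec}
Every realizable set is decomposition closed.
\end{proposition}

\begin{proof}
If $F$ realizes $Q$ and $s\wedge t,\,s\vee t\in Q$, then $F(s)+F(t)\le0$, so $F(s)=F(t)=0$.
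\end{proof}

A realizable set need be neither a sublattice nor order-convex. In $\{0,1,2,3\}\times\{0,1\}$, the set $\{(0,1),(2,1),(3,0)\}$ is realized by $F(\cdot,0)=(2,2,1,0)$ and $F(\cdot,1)=(0,1,0,1)$.

\begin{definition}
Let $k\ge1$. A nonempty set $Q\subseteq S$ is \emph{$k$-closed} if any $k$ or fewer elements of $Q$ lie in a realizable subset of $Q$.
\end{definition}

A $k$-closed set obeys every valid rule of the form ``if these $k$ points are minimizers, then so is that one.'' In particular, a $2$-closed set is decomposition closed.

A \emph{fence} is a poset whose comparability graph is a path. The \emph{ordinal sum} of two posets places all of the first below all of the second. Let $N$ be the four-element fence
\[
N:\qquad x>p<y>q .
\]
We call the following twelve posets \emph{obstructions}.
\begin{itemize}
\item \emph{Type I.} The eight posets obtained from $N$ by replacing one element with a two-element chain or a two-element antichain. Both new elements inherit the relations of the old one.
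\item \emph{Type II.} The two posets generated by
\[
x>p<m<y>q\qquad\text{and by}\qquad x>p<m'>m<y>q,
\]
and the two obtained from these by adding the relation $q<x$.
\end{itemize}
Up to isomorphism, this list is closed under order duality.

\begin{theorem}\label{thm:main}
Let $L$ be a finite distributive lattice with at least two elements, and let $P$ be its poset of join-irreducibles. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $n$, every nonempty decomposition-closed subset of $L^n$ is realizable.
\item[(b)] There is a $k$ such that, for every $n$, every $k$-closed subset of $L^n$ is realizable.
\item[(c)] No induced subposet of $P$ is an obstruction.
\item[(d)] $P$ can be built from fences with at most five elements by disjoint unions and ordinal sums.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:chains}
Let $S$ be a product of $n$ chains, finite or not, such as $\mathbb Z^n$ or $\mathbb R^n$. A nonempty finite set $Q\subseteq S$ is the minimizer set of a supermodular function if and only if
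\[
\{a_1,b_1\}\times\dots\times\{a_n,b_n\}\subseteq Q\qquad\text{for all } a\le b \text{ in } Q.
\]
\end{corollary}

The method also applies without distributivity.

\begin{theorem}\label{thm:general}
Let $L_1,\dots,L_n$ be finite lattices and let $Q\subseteq L_1\times\dots\times L_n$ be nonempty.
\begin{enumerate}
\item[(i)] Suppose that each $L_i$ is relatively complemented, or is the pentagon $N_5$, or is a distributive lattice satisfying Theorem~\ref{thm:main}(d). Then $Q$ is realizable if and only if it is decomposition closed.
\item[(ii)] For arbitrary $L_i$, given by their order relations, and for $Q$ given as a list, realizability can be decided in time polynomial in $|Q|+\sum_i|L_i|$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:example} gives a small decomposition-closed set that is not realizable.

\section{Birkhoff Representation and Overview of Proof}

Following Birkhoff \cite{Birkhoff}, we identify a finite distributive lattice with the lattice $J(P)$ of downsets of its poset $P$ of join-irreducibles. A disjoint union of posets gives the product of their lattices. An ordinal sum gives the \emph{glued sum}, in which the top of the first lattice is identified with the bottom of the second.

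For $Q\subseteq S$, let $\up Q$ and $\dn Q$ be the upset and the downset generated by $Q$. A \emph{$Q$-interval} is an interval $[a,b]$ with $a\le b$ in $Q$. The \emph{hull} $H(Q)=\up Q\cap\dn Q$ is the union of the $Q$-intervals. Intersecting a decomposition-closed set with an interval leaves it decomposition closed.

We shall often use the following observation. If $F$ is supermodular on a product $L\times L'$ and $u\le u'$ in $L'$, then $F(s,u')-F(s,u)$ is nondecreasing in $s$. Hence
\begin{equation}\label{eq:squeeze}
\text{if $F(\cdot,u)$ and $F(\cdot,u')$ agree at $a$ and at $b$, then they agree on $[a,b]$.}
\end{equation}

Our main tool is a consistent choice of realizing functions for many sets at once.

\begin{definition}
A \emph{gauge} on a finite lattice $L$ assigns to each nonempty decomposition-closed $R\subseteq L$ a function $\Phi_R:H(R)\to[0,\infty)$ such that:
\begin{enumerate}
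\item[(G1)] $\Phi_R$ vanishes exactly on $R$ and is supermodular on every $R$-interval;
\item[(G2)] $\Phi_R=\Phi_{R\cap I}$ on every $R$-interval $I$.
\end{enumerate}
A \emph{partial gauge} is defined in the same way, with $R$ ranging only over the realizable sets.
\end{definition}

The second notion makes sense because $R\cap I$ is realizable whenever $R$ is, by Lemma~\ref{lem:hull} below. All these notions are invariant under order duality.

\medskip
\noindent\textit{Overview of the Proof.}
It is enough to realize a set on its hull (Lemma~\ref{lem:hull}). Gauges pass to products and glued sums (Lemmas~\ref{lem:box} and~\ref{lem:compose}), and the small fences have gauges (Lemma~\ref{lem:fence}). This gives (d)$\Rightarrow$(a). In the other direction, (b) passes to subposets and produces a partial gauge (Lemmas~\ref{lem:hereditary} and~\ref{lem:partial}). On each obstruction, a partial gauge would make some number strictly larger than itself (Lemmas~\ref{lem:three} and~\ref{lem:obstruct}). Finally, Lemma~\ref{lem:structure} determines the posets without obstructions.

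\section{Lemma 1 (Extension from the Hull)}

For any $Q\subseteq S$, define the penalty
\[
\Pi_Q(s)=3^{|\dn s|}\,\ind{s\notin\dn Q}+3^{|\up s|}\,\ind{s\notin\up Q}.
\]
It vanishes exactly on $H(Q)$.

\begin{lemma}\label{lem:hull}
Let $M>0$, and let $G:H(Q)\to[0,M]$ vanish exactly on $Q$ and be supermodular on every $Q$-interval. Extend $G$ by zero to $S$. Then $G+2M\Pi_Q$ is supermodular, nonnegative, and vanishes exactly on $Q$.
\end{lemma}

\begin{proof}
Only supermodularity needs proof. Fix incomparable $s,t$, and call $F(s\wedge t)+F(s\vee t)-F(s)-F(t)$ the surplus of a function $F$.

If $s\vee t\in\dn Q$, the first term of $\Pi_Q$ vanishes at all four points. Otherwise its surplus is at least $3^h-2\cdot3^{h-1}\ge1$, where $h=|\dn(s\vee t)|$. The second term behaves dually. So there are two cases. Either all four points lie in one $Q$-interval, where $G$ is supermodular and $\Pi_Q=0$, or $\Pi_Q$ has surplus at least $1$. In the second case it suffices to note that the surplus of $G$ is at least $-2M$.
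\end{proof}

For Boolean lattices, an extension result of this kind is due to Bhaskar and Kumar \cite[Theorem~7]{BK}.

\section{Products and Glued Sums}

\subsection{Lemma 2 (Local Product Structure)}

\begin{lemma}\label{lem:box}
Let $Q\subseteq L_1\times L_2$ be decomposition closed and let $I=[a,b]$ be a $Q$-interval. Then $Q\cap I=R_1\times R_2$, where $R_i\subseteq L_i$ is decomposition closed, with least element $a_i$ and greatest element $b_i$.
\end{lemma}

\begin{proof}
If $u\le v$ are in $Q$, then $(u_1,v_2)$ and $(v_1,u_2)$ decompose $[u,v]$, so they are in $Q$. Let $R_1,R_2$ be the projections of $Q\cap I$, and take $s\in R_1$ and $t\in R_2$. Comparing a point of $Q\cap I$ with $b$ gives $(s,b_2)\in Q$. Comparing one with $a$ gives $(a_1,t)\in Q$. Since $(a_1,t)\le(s,b_2)$, we get $(s,t)\in Q$. Finally, $R_1\times\{a_2\}$ and $\{a_1\}\times R_2$ are intersections of $Q$ with intervals.
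\end{proof}

\subsection{Lemma 3 (Composition of Gauges)}

\begin{lemma}\label{lem:compose}
If $L_1$ and $L_2$ have gauges, then so do their product and their glued sum.
\end{lemma}

\begin{proof}
Let $\Phi^1,\Phi^2$ be the gauges.

\emph{Product.} Let $Q\subseteq L_1\times L_2$ be decomposition closed and let $s\in H(Q)$. Choose a $Q$-interval $I=[a,b]$ containing $s$, write $Q\cap I=R_1\times R_2$, and put
\[
\Phi_Q(s)=\Phi^1_{R_1}(s_1)+\Phi^2_{R_2}(s_2).
\]
Both (G1) and (G2) follow once we show that this does not depend on $I$.

The set $T=\{t\in L_1:(t,a_2)\in Q\}$ is decomposition closed, $[a_1,b_1]$ is a $T$-interval, and $R_1=T\cap[a_1,b_1]$. By (G2), $\Phi^1_{R_1}(s_1)=\Phi^1_T(s_1)$, and the right side does not involve $b$. The same holds in the second coordinate. So the value is unchanged when $b$ varies and $a$ is fixed. Dually, it is unchanged when $a$ varies and $b$ is fixed. If two $Q$-intervals $[a,b]$ and $[a',b']$ contain $s$, then so does $[a,b']$, and all three give the same value.

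\emph{Glued sum.} Let $e$ be the element shared by $L_1$ and $L_2$, and let $M>0$ bound all values of both gauges. For decomposition-closed $R\subseteq L_i$, let $\Psi^i_R=\Phi^i_R+2M\Pi_R$ be the function on $L_i$ given by Lemma~\ref{lem:hull}, with $\Psi^i_\emptyset=2M\Pi_\emptyset$. We claim that
\begin{equation}\label{eq:onesided}
\Psi^i_R(s)=\Psi^i_{R\cap\up a}(s)\qquad\text{whenever } a\in R \text{ and } a\le s .
\end{equation}
Both sets have an element below $s$, and they have the same elements above $s$, so the penalties agree at $s$. If some $b\in R$ lies above $s$, both gauge terms equal $\Phi^i_{R\cap[a,b]}(s)$. Otherwise both are zero. This proves \eqref{eq:onesided}, and its dual holds as well.

For a decomposition-closed subset $R$ of the glued sum, put
\[
\Psi_R=\Psi^1_{R\cap L_1}+\Psi^2_{R\cap L_2},
\]
where each term is extended by zero. This function vanishes exactly on $R$. An incomparable pair lies in one $L_i\setminus\{e\}$, and the other term can only raise the value at its meet or join. So $\Psi_R$ is supermodular.

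Moreover $\Psi_R$ satisfies \eqref{eq:onesided}. If $a\in L_1$, intersecting with $\up a$ leaves $R\cap L_2$ unchanged, and the first term at $s$ is either zero or covered by \eqref{eq:onesided}. If $a\notin L_1$, only the second term is present at $s$, and \eqref{eq:onesided} applies to it. The dual statement holds too, and the two together give (G2) for the restrictions $\Psi_R|_{H(R)}$.
\end{proof}

\section{Lemma 4 (Gauges for Small Fences)}

\begin{lemma}\label{lem:fence}
If $P$ is a fence with at most five elements, then $J(P)$ has a gauge.
\end{lemma}

\begin{proof}
A gauge restricts to any interval of the lattice. By duality, it therefore suffices to treat the fence
\[
W:\qquad x>p<y>q<z .
\]
It has a symmetry exchanging $p$ with $q$ and $x$ with $z$. Six of its thirteen downsets are
\[
0=\emptyset,\quad p=\{p\},\quad q=\{q\},\quad p'=\{p,x\},\quad q'=\{q,z\},\quad c=\{p,q\}.
\]
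The others are $c_x,c_y,c_z,c_{xy},c_{xz},c_{yz}$ and $1=c_{xyz}$, where the subscript lists the elements added to $c$.

Let $R$ be decomposition closed, and put $\Phi_R=0$ on $R$. Let $s\in H(R)\setminus R$, so that $s\ne0,1$. Call $s$ \emph{low} if $R\cap\dn s=\{0\}$, and \emph{high} if $R\cap\up s=\{1\}$. Define $\Phi_R(s)$ by the following table.
\[
\begin{array}{c|l}
s&\Phi_R(s)\\ \hline
p',\ q',\ c_{xy},\ c_{yz}&1\\
p,\ q,\ c_{xz}&3\\
c_y&2\text{ if low; otherwise }1\\
c_x,\ c_z&4\text{ if low or high; otherwise }3\\
c&6\text{ if low; }4\text{ if not low and }c_x,c_y,c_z\notin R\text{; otherwise }3
\end{array}
\]

\emph{Proof of (G2).} Let $I=[a,b]$ be an $R$-interval containing $s$. If $s$ is low for $R$ or for $R\cap I$, then $a=0$ and $\dn s\subseteq I$, so $s$ is low for both. The same applies to being high.

It remains to consider $s=c$ when $c$ is not low, say $p\in R$. Suppose that $R\cap I$ contains none of $c_x,c_y,c_z$. We must show that $R$ contains none of them. We have $b\setminus\{x\}\in R$, because if $x\in b$ then $p'$ and $b\setminus\{x\}$ decompose $[p,b]$. This element lies in $I\cap[c,c_{yz}]$, so it equals $c_{yz}$. Hence $c_y,c_z\in I$, and so $c_y,c_z\notin R$. Also $c_x\notin R$, since $p'$ and $c$ decompose $[p,c_x]$ and $c\notin R$.

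\emph{Proof of (G1).} Let $I=[a,b]$ be an $R$-interval. By (G2) we may assume $R\subseteq I$. Write $\Phi=\Phi_R$. On a distributive lattice it suffices to check supermodularity on \emph{squares}, that is, on pairs that cover their meet. There are nine squares in $J(W)$: three with bottom $c$, and one with each of the bottoms $0,p,q,c_x,c_y,c_z$. Only squares contained in $I$ are considered below.

Since $[c,1]$ is Boolean, $\Phi$ vanishes on every $R$-interval inside $[c,1]$. The square with bottom $c_x$ occurs only if $b=1$, and it requires $\Phi(c_{xy})+\Phi(c_{xz})\le\Phi(c_x)$. If $c_x\in R$, both sides vanish. Otherwise the left side is $4$ when $c_x$ is high and at most $3$ when it is not. So this inequality always holds, as does the symmetric one at $c_z$. This settles the cases $a\ge c$ and $a\in\{p',q'\}$.

\emph{Case $a=p$} (symmetrically, $a=q$). No element is low. Suppose first that $x\notin b$. Then $I$ is a chain unless $b=c_{yz}$, in which case we need $\Phi(c_y)+\Phi(c_z)\le\Phi(c)$. If $c\in R$, both sides vanish. If $c,c_y,c_z\notin R$, the inequality reads $1+3\le4$. Otherwise the left side is at most $3$ and the right side is $3$.

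Now suppose that $x\in b$. Then $I$ is the product of $[p,b\setminus\{x\}]$ and a two-element chain. By Lemma~\ref{lem:box}, adding or deleting $x$ does not affect membership in $R$. It does not affect $\Phi$ either, as the three pairs that may lie outside $R$ show:
\begin{itemize}
\item If $c_y\in I\setminus R$, then $\Phi(c_y)=1=\Phi(c_{xy})$.
\item If $c_z\in I\setminus R$, then $b=1$ and $c_{yz}\in R$, so $\Phi(c_z)=3=\Phi(c_{xz})$.
\item If $c\in I\setminus R$, then $c_x$ is high exactly when $c_y,c_z\notin R$, so $\Phi(c)=\Phi(c_x)$.
\end{itemize}
Supermodularity on $I$ thus follows from supermodularity on the $R$-interval $[p,b\setminus\{x\}]$.

\emph{Case $a=0$, with $p\in R$} (symmetrically, $q\in R$). By the previous case, only the squares with bottoms $0$ and $q$ remain. They require
\[
\Phi(q)\le\Phi(c)\qquad\text{and}\qquad\Phi(q')+\Phi(c)\le\Phi(q)+\Phi(c_z).
\]
If $q\in R$, the first is trivial and the second falls under the previous case. If $q\notin R$, then $c\notin R$, $\Phi(q)=3$ and $\Phi(c)\in\{3,4\}$, which gives the first. For the second, $c_z\in R$ forces $q'\in R$ and $\Phi(c)=3$. If instead $c_z\notin R$, the left side is at most $5$ and the right side is at least $6$.

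\emph{Case $a=0$, with $p,q\notin R$.} Decomposition-closedness gives $c,c_x,c_z\notin R$, and $\Phi(c)=6$. Up to symmetry, the remaining squares are the following.
\begin{itemize}
\item At $0$: $3+3\le6$.
\item At $p$: $\Phi(p')+6\le3+\Phi(c_x)$, which holds because $c_x$ is low when $p'\notin R$.
\item At $c$, with sides $c_x,c_y$: $\Phi(c_x)+\Phi(c_y)\le4+2=\Phi(c)$.
\item At $c$, with sides $c_x,c_z$: if $c_{xz}\notin R$, use $4+4\le6+3$. If $c_{xz}\in R$, then $p',q'\in R$, so $c_x$ and $c_z$ are neither low nor high, and $3+3\le6$.
\item At $c_y$: if $c_y\in R$, all terms vanish. Otherwise $c_y$ is low, and $1+1\le2$. \qedhere
\end{itemize}
\end{proof}

\section{From Bounded Closure to Partial Gauges}

\subsection{Lemma 5 (Passing to Subposets)}

\begin{lemma}\label{lem:hereditary}
If $J(P)$ satisfies (b) and $P'$ is an induced subposet of $P$, then $J(P')$ satisfies (b).
\end{lemma}

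\begin{proof}
Intersection with $P'$ gives a surjective lattice homomorphism $\pi:J(P)^n\to J(P')^n$. Preimages of realizable sets are realizable. So if $Q'\subseteq J(P')^n$ is $k$-closed, then $\pi^{-1}(Q')$ is $k$-closed and is realized by some $F$. Following Topkis \cite{Topkis}, put $F'(s')=\max\{F(s):\pi(s)=s'\}$. If $s,t$ attain the maxima for $s',t'$, then
\[
F'(s')+F'(t')\le F(s\wedge t)+F(s\vee t)\le F'(s'\wedge t')+F'(s'\vee t').
\]
Hence $F'$ realizes $Q'$.
\end{proof}

\subsection{Lemma 6 (A Universal Test Set)}

\begin{lemma}\label{lem:partial}
Every finite lattice $L$ with at least two elements that satisfies (b) has a partial gauge.
\end{lemma}

\begin{proof}
Fix $k$ as in (b). We build a graph whose vertices and edges are labelled by subsets of $L$. For each realizable $R\subseteq L$, take a vertex $v_R$ with label $R$. For each such $R$ and each $R$-interval $I=[a,b]$ with $R\cap I\ne R$, join $v_R$ to $v_{R\cap I}$ by a new path with $k+2$ edges. Label its first edge, the one at $v_R$, by $R\cap\dn b$. Label its other edges and its interior vertices by $R\cap I$.

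Let $V$ be the vertex set. View the vertices and edges as one-element and two-element subsets of $V$, and call them \emph{nodes}. Put
\[
Q=\{(s,A): A\text{ is a node and $s$ belongs to its label}\}\subseteq L\times2^V .
\]
Since $L$ has a covering pair, we may regard $L\times2^V$ as an interval of $L^{1+|V|}$.

Suppose $(s,A)\le(t,B)$ in $Q$. Then $A=B$, or $A$ is an end of the edge $B$. The labels of $A$ and $B$ are equal, or they are $R$ and $R\cap\dn b$, or they are $R\cap I$ and $R\cap\dn b$. In each case $s$ and $t$ belong to both labels. Thus every $Q$-interval has the form $[s,t]\times\{A,B\}$ with $s,t$ in both labels.

We claim that $Q$ is $k$-closed. Take at most $k$ points of $Q$. On each path, some edge other than the first carries none of them. Delete one such edge from each path, and let $Q'$ be the part of $Q$ on the remaining nodes. Each component of the remaining graph contains exactly one vertex $v_R$, and every label in that component is the intersection of $R$ with an interval of $L$. Let $F_R$ realize $R$. For $(s,A)\in H(Q')$ with $A$ in the component of $v_R$, put $G(s,A)=F_R(s)$. By the description of the intervals above, $G$ is supermodular on every $Q'$-interval and vanishes exactly on $Q'$. Lemma~\ref{lem:hull} shows that $Q'$ is realizable in $L^{1+|V|}$, which proves the claim.

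By (b), some $F$ realizes $Q$. Put $\Phi_R(s)=F(s,\{v_R\})$, so that (G1) holds. Every label on the path for $R$ and $I=[a,b]$ contains $a$ and $b$. Applying \eqref{eq:squeeze} to consecutive nodes of this path gives (G2).
\end{proof}

\section{The Obstructions}

A \emph{block} of $P$ is a nonempty set $b\setminus a$, where $a\subseteq b$ are downsets, whose Hasse diagram is connected. In that case $[a,b]$ has only the trivial decomposition. We use the theorem of \cite{AY} in the following form: every nonempty decomposition-closed sublattice of $J(P)$ is realizable. In particular, $\{a,b\}$ is realizable when $b\setminus a$ is a block.

\subsection{Lemma 7 (Three-Point Sets)}

\begin{lemma}\label{lem:three}
Let $b,b'\in J(P)$ be incomparable and lie above $a$. If $b\setminus a$ and $b'\setminus a$ are blocks, then $\{a,b,b'\}$ is realizable.
\end{lemma}

\begin{proof}
We use a weighted form of the construction in \cite[Lemma~2]{AY}. Put $D=b\setminus a$ and $D'=b'\setminus a$. Direct the Hasse edges of $D$ upward, give them positive weights, and let $g(v)$ be the net weight leaving $v$. The sum of $g$ over a downset $C$ of $D$ is the total weight of the edges leaving $C$. This is zero for $C=\emptyset$ and $C=D$, and positive otherwise. Define $g'$ on $D'$ in the same way.

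Suppose the weights can be chosen so that $g=g'$ on $K=D\cap D'$. Summing over $s\setminus a$ then defines a nonnegative function on $[a,b]\cup[a,b']$ that is modular on both intervals and vanishes exactly at $a,b,b'$. Lemma~\ref{lem:hull} then completes the proof.

The set $K$ is a proper downset of both $D$ and $D'$. By connectedness, each component of $K$ has an edge leaving it in $D$, and one in $D'$. Choose positive weights on all edges not inside $K$ so that the total weight leaving each component is $1$, both in $D$ and in $D'$. For the moment give weight zero to the edges inside $K$. Then $g-g'$ sums to zero on each component of $K$. It is therefore the net outflow of some real weighting $\mu$ of the edges inside $K$, which can be found on a spanning forest. Now give each such edge $e$ the weight $T$ in $D$ and the weight $T+\mu(e)$ in $D'$. For large $T$ all weights are positive, and $g=g'$ on $K$.
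\end{proof}

\subsection{Lemma 8 (Inconsistent Cycles)}

\begin{lemma}\label{lem:obstruct}
If $P$ is an obstruction, then $J(P)$ has no partial gauge.
\end{lemma}

\begin{proof}
Suppose that $\Phi$ is a partial gauge. For downsets $a\subsetneq w\subsetneq b$ such that $D=b\setminus a$ is a block, put
\[
\varphi(C\mid E)=\Phi_{\{a,b\}}(w)>0,\qquad\text{where } C=w\setminus a \text{ and } E=b\setminus w .
\]
This number depends only on $C$ and $E$. To see this, note that $a$ contains the downset $a_0=\dn D\setminus D$. If $a\ne a_0$, let $e$ be maximal in $a\setminus a_0$. Then $e$ is maximal in $a$ and incomparable with all of $D$. Hence $\{a\setminus e,\,a,\,b\setminus e,\,b\}$ is a decomposition-closed sublattice, and so it is realizable. Applying \eqref{eq:squeeze} and (G2) to its gauge function gives $\Phi_{\{a,b\}}(w)=\Phi_{\{a\setminus e,\,b\setminus e\}}(w\setminus e)$. Repeating this step reduces $a$ to $a_0$.

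We write unions by juxtaposition. The numbers $\varphi$ obey two rules.
\begin{enumerate}
\item[(A)] If $\varphi(C\mid E)$ and $\varphi(C\mid E')$ arise from the same $w$, and neither of $E,E'$ contains the other, then they are equal. Dually, $\varphi(C\mid E)=\varphi(C'\mid E)$ if both arise from the same $w$ and neither of $C,C'$ contains the other.
\item[(B)] Let $C,G,E$ be disjoint and nonempty, with $\varphi(C\mid GE)$ and $\varphi(CG\mid E)$ defined. If there are no comparabilities between $G$ and $E$, then $\varphi(C\mid GE)>\varphi(CG\mid E)$. Dually, if there are none between $G$ and $C$, then $\varphi(CG\mid E)>\varphi(C\mid GE)$.
\end{enumerate}
Rule (A) is (G2) for the three-point set of Lemma~\ref{lem:three}, or for its dual. Rule (B) follows from the supermodular inequality $\varphi(CG\mid E)+\varphi(CE\mid G)\le\varphi(C\mid GE)$, or from its dual.

\emph{Type I.} By duality, we may assume that the doubled element of $N$ is $x$ or $y$. Call the second copy $x'$ or $y'$, and take it to be the upper one if the copies are comparable. Then $N$ is a downset of $P$, and
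\begin{equation}\label{eq:N}
\varphi(p\mid xy)>\varphi(px\mid y)=\varphi(q\mid y)=\varphi(p\mid y)=\varphi(p\mid x).
\end{equation}
Here the inequality is (B), the first equality is (A) at $w=\{p,q,x\}$, and the other two are (A) at $w=\{p,q\}$.

If the copies are incomparable, let $E=\{x'\}$ or $E=\{y'\}$. If they form a chain, let $E=\{x,x'\}$ or $E=\{y,y'\}$. In each case $E$ is incomparable under inclusion with $\{x,y\}$, and with at least one of $\{x\}$ and $\{y\}$. By (A) at $w=\{p,q\}$, the number $\varphi(p\mid E)$ equals both the first term of \eqref{eq:N} and one of its last two terms. This is a contradiction.

\emph{Type II.} Let $G=\{m\}$ for the five-element posets and $G=\{m,m'\}$ for the six-element ones. The sets $pGx$, $pGy$ and $qGy$ are blocks, and no element of $G$ is comparable with $x$ or with $q$. Using (B), and (A) at $w=\{p,q\}\cup G$ and at $w=\{p,q\}$, we obtain
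\begin{align*}
\varphi(p\mid Gx)&>\varphi(pG\mid x)=\varphi(pG\mid y)=\varphi(qG\mid y)\\
&>\varphi(q\mid Gy)=\varphi(p\mid Gy)=\varphi(p\mid Gx),
\end{align*}
again a contradiction.
\end{proof}

\subsection{Lemma 9 (Posets without Obstructions)}

\begin{lemma}\label{lem:structure}
Let $P$ be a finite poset with at least two elements and no induced obstruction. Suppose that $P$ is neither a disjoint union nor an ordinal sum of two nonempty posets. Then $P$ is a fence with four or five elements.
\end{lemma}

\begin{proof}
We argue by induction on $|P|$. The last hypothesis says that the comparability graph of $P$ and its complement are both connected. Any graph on at least two vertices with this property contains an induced four-vertex path \cite{Seinsche}. So $P$ contains a copy of $N$.

Take any such copy $x>p<y>q$ and any element $v$ outside it. Let $A$ be the set of elements of the copy that are comparable with $v$. Transitivity gives the following.
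\begin{itemize}
\item If $A=\{p\}$ or $\{x,p\}$, then $v>p$, and $v$ doubles $x$. If $A=\{p,q\}$ or $\{p,y,q\}$, then $v>p,q$, and $v$ doubles $y$. These four cases and their four duals give obstructions of Type~I.
\item If $A=\{p,y\}$, then $p<v<y$, which gives an obstruction of Type~II.
\item If $A=\{x,p,q\}$, then $y>p<x<v>q$ with $q<y$, again of Type~II. The case $A=\{x,y,q\}$ is dual.
\item If $A=\{x,q\}$, then $q<v<x$, which is impossible.
\end{itemize}
This excludes twelve of the sixteen possibilities. So $v$ is comparable with none of the copy, with all of it, or with just one of its two ends.

Let $Z$ be a largest induced fence in $P$. The six-element fence is an obstruction, so $|Z|\in\{4,5\}$. We claim that each $v\notin Z$ is comparable with all of $Z$ or with none of it. For $|Z|=4$, this follows from the above and the maximality of $Z$. For $|Z|=5$, apply the above to the two copies of $N$ in $Z$. If $v$ is comparable with an inner element of $Z$, it is comparable with all of $Z$. If it is comparable only with one or both ends, then $Z\cup\{v\}$ is one of the two six-element obstructions. This proves the claim.

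Suppose that $Z\ne P$. Delete all but one element $z$ of $Z$, and call the result $P'$. By the claim, the comparability graph of $P'$ and its complement are still connected. By induction, $P'$ is a fence with four or five elements, so $z$ lies in a copy of $N$ in $P'$. A second element of $Z$ has the same comparabilities as $z$ with the other three elements of that copy. This is one of the eight Type~I cases above, a contradiction. Hence $P=Z$.
\end{proof}

\section{Global Assembly}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every $2$-closed set is decomposition closed, so (a) implies (b). Lemmas~\ref{lem:hereditary}, \ref{lem:partial} and~\ref{lem:obstruct} show that (b) implies (c). Lemma~\ref{lem:structure} and induction on $|P|$ show that (c) implies (d). If (d) holds, then every $L^n$ has a gauge by Lemmas~\ref{lem:compose} and~\ref{lem:fence}, and Lemma~\ref{lem:hull} gives (a).
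\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(i) Let $R$ be decomposition closed in a relatively complemented lattice or in $N_5$. Then every $R$-interval is contained in $R$ or is a chain. So $\Phi_R(s)=\ind{s\notin R}$ is a gauge. Thus every $L_i$ has a gauge, and Lemmas~\ref{lem:compose} and~\ref{lem:hull} apply. The converse is Proposition~\ref{prop:nec}.

(ii) Write $(t,a_{-i})$ for the point $a$ with its $i$th coordinate replaced by $t$. The set $Q$ is decomposition closed if and only if $(t,a_{-i})\in Q$ whenever $a\le b$ are in $Q$ and $t$ has a complement in $[a_i,b_i]$. Sufficiency follows by changing one coordinate at a time. This condition can be tested in polynomial time, and we may assume that it holds.

By repeated use of Lemma~\ref{lem:box}, $Q\cap[a,b]=\prod_iR^i_{ab}$ for every $Q$-interval, where the $R^i_{ab}$ are the projections. We claim that $Q$ is realizable if and only if there are supermodular functions $g^i_{ab}$ on $[a_i,b_i]$, one for each $i$ and each $Q$-interval, such that:
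\begin{itemize}
\item $g^i_{ab}=0$ on $R^i_{ab}$, and $g^i_{ab}\ge1$ elsewhere;
\item $g^i_{ab}$ and $g^i_{a'b'}$ agree on their common domain whenever $a=a'$ or $b=b'$.
\end{itemize}
This is a linear program of polynomial size, so the claim proves (ii).

Given such functions, put $G(s)=\sum_ig^i_{ab}(s_i)$ for $s\in[a,b]$. This is well defined, because two $Q$-intervals $[a,b]$ and $[a',b']$ containing $s$ are linked by $[a,b']$. Lemma~\ref{lem:hull} then shows that $Q$ is realizable. Conversely, let $F$ realize $Q$, scaled so that its nonzero values are at least $1$. By \eqref{eq:squeeze}, $F(t,a_{-i})=F(t,b_{-i})$ for $t\in[a_i,b_i]$. Take $g^i_{ab}(t)$ to be this common value.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chains}]
In a product of chains, the stated condition is decomposition-closedness, and the proof of Proposition~\ref{prop:nec} shows that it is necessary. For sufficiency, map the $i$th chain onto a finite chain by keeping the $i$th coordinates of the points of $Q$ and collapsing each maximal interval of other values to one point. This gives a lattice homomorphism $\pi$ with $Q=\pi^{-1}(\pi(Q))$, and $\pi(Q)$ satisfies the same condition. By Theorem~\ref{thm:general}(i), some $F$ realizes $\pi(Q)$. Then $F\circ\pi$ realizes $Q$.
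\end{proof}

\section{Closing Remarks}

On the lattices of Theorem~\ref{thm:main}(d), the three basic classes of functions now have matching descriptions. The minimizer sets of submodular functions are the sublattices; see \cite{Topkis}, and \cite[Section~5]{EKT} for the converse. Those of supermodular functions are the decomposition-closed sets. Those of modular functions are the sets with both properties \cite{AY}, which in polyhedral terms are the vertex sets of the faces of the order polytope \cite{Stanley}. The first and third descriptions hold on every finite distributive lattice, while the second does not.

Other work has treated minimizer sets of $M^\natural$-concave functions \cite{FK} and the faces of the supermodular cone on a distributive lattice \cite{GK}. Closest to our methods is the literature on extending partial submodular functions. The transport of values in \eqref{eq:squeeze} is the principle behind the path certificates of Seshadhri and Vondr\'ak \cite{SV}. On a Boolean lattice, decomposition-closed sets are simply order-convex sets, and that case needs only an extension result as in \cite{BK}. Elsewhere such a set can have gaps inside its hull, and gauges assign consistent values to these gaps.

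The theorem has a consequence for the supermodular stochastic order \cite{MS}, in which $\nu$ is below $\mu$ if every supermodular function has no larger expectation under $\nu$ than under $\mu$. Let $\mu$ be a probability distribution on a lattice satisfying (d). Then the points charged by distributions below $\mu$ form exactly the smallest decomposition-closed set $Q$ containing the support of $\mu$. Indeed, a function realizing $Q$ has expectation zero under every such distribution. Conversely, repeatedly moving a little mass from $s\wedge t$ and $s\vee t$ to $s$ and $t$ reaches all of $Q$.

Two questions remain open. The first is to classify the distributive lattices that satisfy (a) for $n=1$ only. The second is to find the analogue of (d) for nondistributive lattices. By Lemmas~\ref{lem:hull}, \ref{lem:compose} and~\ref{lem:partial}, a finite lattice satisfies (a) exactly when it has a gauge, so each individual case is decided by a linear program.

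\appendix

\section{A Small Counterexample}\label{app:example}

Let $P$ have elements $p,q,x,y,y',r$, with $p<x$, with $p,q<y$ and $p,q<y'$, and with $r$ isolated. This is an obstruction of Type~I together with one extra point. Writing downsets as words, let
\[
Q=\{\,q,\ qr,\ pr,\ pxr,\ pqy,\ pqyr,\ pqxy,\ pqxyr,\ pqxy'\,\}.
\]
Only four $Q$-intervals have a nontrivial decomposition, namely
\[
[q,\,pqyr],\qquad[q,\,pqxyr],\qquad[pr,\,pqxyr],\qquad[pqy,\,pqxyr].
\]
Each has exactly one, and it lies in $Q$. So $Q$ is decomposition closed.

Suppose that $F$ realizes $Q$. Adding $r$ does not change $F$ at $q$ or at $pqxy$, so by \eqref{eq:squeeze} it does not change $F$ at $pq$ or at $pqx$. Adding $x$ does not change $F$ at $pr$ or at $pqyr$, so it does not change $F$ at $pqr$. Therefore
\[
F(pq)=F(pqr)=F(pqxr)=F(pqx).
\]
Supermodularity gives $F(pqx)+F(pqy')\le F(pq)+F(pqxy')$, and hence $F(pqy')=0$. But $pqy'\notin Q$, so $Q$ is not realizable.

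\end{document}
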